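# Exact penalty functions on unbounded sets and the codimension of duality gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** On unbounded sets, exactness of penalty functions is usually derived from level-boundedness or from a constraint qualification along unbounded sequences. We determine how often the conclusions can fail without such assumptions, for problems with closed sets and continuous functions definable in an o-minimal structure, such as semialgebraic problems. If polynomials of degree at most $d$ are added to the constraints, those that produce a duality gap form a set of codimension at least $d+1$. If polynomials of degree at most $d_0$ are also added to the objective, a gap with finite dual value has codimension at least $d+d_0+1$, and an unattained finite optimal value has codimension at least $d_0$. All three bounds are attained. For feasible problems with objective bounded below, outside a set of codimension at least $d+1$, the penalty functions of Wang, Ma and Zhou are globally exact as soon as they are locally exact at the solutions. For every such problem with semialgebraic data, a duality gap is the only obstruction to global exactness of one fixed member of their class.

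**Keywords** Nonlinear programming · Exact penalty function · Duality gap · Constraint qualification at infinity · O-minimal structure

**Mathematics Subject Classification** 90C26 · 90C30 · 90C31 · 14P10

## 1 Introduction

An exact penalty function replaces a constrained problem by a single problem with a finite penalty parameter. On a compact set, exactness is decided near the optimal solutions [6]. On an unbounded set, almost feasible points may escape to infinity with objective values well below the optimal value. Then no penalty parameter is large enough, and penalty algorithms converge to a wrong value.

We study this phenomenon for the problem
$$(P)\qquad \min f(x)\quad\text{s.t.}\quad F(x)\in K,\quad x\in X,$$
where $X\subset\mathbb R^n$ and $K\subset\mathbb R^m$ are nonempty closed sets, and $f:X\to\mathbb R$, $F:X\to\mathbb R^m$ are continuous. Put
$$\psi(x)=\operatorname{dist}(F(x),K),\qquad \theta(\eta)=\inf\{f(x)\mid x\in X,\ \psi(x)\le\eta\},\qquad \theta(0^+)=\lim_{\eta\downarrow0}\theta(\eta).$$
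The optimal value is $\theta(0)$. We call $\theta(0^+)$ the *dual value*, and say that $(P)$ has a *duality gap* if $\theta(0^+)<\theta(0)$. Infinite values are allowed. By the *box case* we mean that $K=\{0\}$, $X=[u,v]$ is a possibly unbounded box with nonempty interior, and $f,F$ are continuously differentiable near $X$.

For the box case, Wang, Ma and Zhou [20] extended the penalty function of Huyer and Neumaier [12] to a class of barrier-type and exterior-type functions. In the proof of exactness, they replaced level-boundedness by two hypotheses: boundedness of $\nabla f$, and an extended Mangasarian–Fromovitz constraint qualification (EMFCQ) along possibly unbounded sequences. They also showed that, if their algorithm does not stop, its objective values tend to $\theta(0^+)$. This leaves open how exceptional it is for the behavior at infinity to matter at all.

Later work gives further criteria for exactness on unbounded sets [6, 7, 14]. It is also known that generic problems behave well at infinity. This has been proved for conic programs [1, 18], for polynomial programs [4, 17], for asymptotic critical values [16], and for closedness of semialgebraic images [5]; see also [13]. In the semialgebraic setting, such results say that the exceptional problems have codimension at least one. That gives no information about all members of a parametric family, since even a curve of problems may be unable to avoid a hypersurface. Constraint qualifications in generic families with up to four parameters are classified in [11], but only at finite points. To our knowledge, the codimension of the set of problems with a duality gap has not been determined.

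Let $\mathcal P_d$ be the space of real polynomials on $\mathbb R^n$ of degree at most $d$. For $p_0\in\mathcal P_{d_0}$ and $p\in\mathcal P_d^m$, let $P(p_0,p)$ be the problem with data $f+p_0$ and $F+p$. We prove the following.

(i) Let the data be definable in an o-minimal structure, for example semialgebraic. Then the following bounds hold, independently of $n$ and $m$, and without convexity or differentiability (Theorem 4.2).

| Property of $P(p_0,p)$ | Codimension at least |
|---|---|
| finite optimal value that is not attained | $d_0$ |
| duality gap for some right-hand side | $d$ |
| duality gap | $d+1$ |
| duality gap with finite dual value | $d+d_0+1$ |

Each bound is attained for all $d,d_0\ge0$ (Example 6.1). For $d\ge2$ and $1\le d_0\le d$, each is attained in a full space of polynomial programs in two variables (Theorem 6.1).

(ii) We introduce a constraint qualification at infinity and show that, for definable data, it fails only in codimension at least $d+1$ (Theorem 4.1). Suppose that it holds, that $(P)$ is feasible, and that $f$ is bounded below. Then each penalty function of the class (2.1) below is globally exact if and only if it is locally exact at the optimal solutions (Theorem 3.1).

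(iii) Consider any feasible semialgebraic problem with $f$ bounded below. For one fixed member of the class and large penalty parameters, the local minimizers below a prescribed level are exactly the local solutions of $(P)$ below that level. This member is globally exact if and only if there is no duality gap (Theorem 3.2). No constraint qualification or genericity is needed.

(iv) For a definable family with $k\le d$ parameters, almost every $p\in\mathcal P_d^m$ removes the duality gap from *all* members at once. The algorithm of [20] then stops or converges to the true optimal value on every feasible member with objective bounded below (Theorem 5.1). With $d+1$ parameters, gaps can persist under all small perturbations.

Section 2 recalls the penalty functions and defines the constraint qualification. Section 3 treats exactness. The codimension bounds are proved in Sect. 4 and applied to algorithms in Sect. 5. Section 6 shows that they are sharp and that definability cannot be dropped.

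## 2 A class of penalty functions and a constraint qualification at infinity

For $b\in\mathbb R^m$, write $\psi(x,b)=\operatorname{dist}(F(x)-b,K)$. Fix $\omega\in\mathbb R^m$, $\bar\varepsilon>0$, $a\in(0,+\infty]$, and two functions:

- $\phi:[0,a)\to[0,\infty)$, convex and continuously differentiable, with $\phi(0)=0$ and $\phi'>0$;
- $\beta$, continuous on $[0,\bar\varepsilon]$ and continuously differentiable on $(0,\bar\varepsilon]$, with $\beta(0)=0$ and $\beta'\ge\beta_1>0$.

With $\Delta(x,\varepsilon)=\psi(x,\varepsilon\omega)^2$, define on $X\times[0,\bar\varepsilon]$
$$\widetilde f_\sigma(x,\varepsilon)=\begin{cases}f(x),&\varepsilon=\Delta(x,\varepsilon)=0,\\ f(x)+\frac1{2\varepsilon}\phi(\Delta(x,\varepsilon))+\sigma\beta(\varepsilon),&\varepsilon>0,\ \Delta(x,\varepsilon)<a,\\ +\infty,&\text{otherwise.}\end{cases}\tag{2.1}$$
This is the class of [20], written for a general set $K$ as in [7]. A finite value forces $x$ to lie in
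$$D_F=\{x\in X\mid\psi(x)\le\sqrt a+\bar\varepsilon\|\omega\|\}.$$

Let $l(\sigma)=\inf\widetilde f_\sigma$. We call $\widetilde f_\sigma$ *globally exact* if $l(\sigma)=\theta(0)\in\mathbb R$ for some $\sigma$. For every larger $\sigma$, its minimizers are then exactly the pairs $(x^*,0)$ with $x^*$ optimal for $(P)$. We call it *locally exact* at a feasible point $x^*$ if $(x^*,0)$ is a local minimizer for some $\sigma$.

Our constraint qualification involves the objective through the bounded function
$$g=\frac f{1+|f|}.$$

**Definition 2.1** Let $w\in\{0,1\}$ and $\tau>0$. A point $x\in X\setminus\{0\}$ is *$(\tau,w)$-degenerate* if there is $b\in\mathbb R^m$ such that

(1) $\psi(x,b)>0$ and $\|b\|+\psi(x,b)\le\tau\|x\|^w$;

(2) $x$ is a local minimizer on $X$ of
$$z\mapsto\psi(z,b)+\tau\|x\|^w\left(\frac{\|z-x\|}{\|x\|}+|g(z)-g(x)|\right).$$

The problem satisfies $(\mathrm{MF}_w)$ if, for some $\tau>0$, its $(\tau,w)$-degenerate points form a bounded set.

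A degenerate point remains degenerate when $\tau$ is increased. The scaling $\|z-x\|/\|x\|$ comes from the theory of asymptotic critical values [16, 19], and a condition of that type is used for exact penalization in [14].

**Proposition 2.1** *If $(P)$ satisfies $(\mathrm{MF}_1)$, then for every $b_0\in\mathbb R^m$ the problem with $F-b_0$ in place of $F$ satisfies $(\mathrm{MF}_0)$.*

*Proof* Let $x$ be $(\tau,0)$-degenerate for $F-b_0$, with vector $b$. If $\|x\|\ge1+\|b_0\|/\tau$, then $x$ is $(\tau,1)$-degenerate for $F$, with vector $b+b_0$. □

In the box case, EMFCQ [20, Definition 2.2] holds for a sequence $\{x^i\}\subset X$ if the following is true along a subsequence. The transposed Jacobians $\nabla F(x^i)$ converge to a matrix $A$ of rank $m$, and some $h$ with $A^Th=0$ points strictly inward for every bound whose slack has lower limit zero. EMFCQ holds if the standard Mangasarian–Fromovitz condition (MFCQ) holds at an accumulation point [20, Proposition 2.1].

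**Lemma 2.1** *In the box case, let $b^i\ne F(x^i)$ and $0\le\mu_i\to0$. If each $x^i$ is a local minimizer on $X$ of $\|F(z)-b^i\|+\mu_i\|z-x^i\|$, then EMFCQ fails for $\{x^i\}$.*

*Proof* Suppose that $A$ and $h$ exist. We may assume that $\lambda_i=(F(x^i)-b^i)/\|F(x^i)-b^i\|\to\lambda$. Choose $h'$ with $A^Th'=-\lambda$. For a small fixed $t>0$, the direction $h+th'$ is feasible at $x^i$ for large $i$. Hence
$$\lambda_i^T\nabla F(x^i)^T(h+th')+\mu_i\|h+th'\|\ge0.$$
The left side tends to $-t$, a contradiction. □

**Proposition 2.2** *In the box case, suppose that $\nabla f$ is bounded on $D_F$, and that EMFCQ holds for every sequence in $X$ with $\|x^i\|\to\infty$ and $F(x^i)\to0$. Then $(\mathrm{MF}_0)$ holds.*

*Proof* Otherwise there are $(\tau_i,0)$-degenerate points $x^i$ with $\tau_i\to0$ and $\|x^i\|\to\infty$. Then $F(x^i)\to0$, and $|g(z)-g(x^i)|\le(\|\nabla f(x^i)\|+1)\|z-x^i\|$ near $x^i$. This contradicts Lemma 2.1. □

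**Example 2.1** Let $X=\mathbb R^2$, $K=\{0\}$, $f=x_1^2$ and $F=x_1x_2-1$. Here $\nabla f$ is unbounded on $D_F$. Since $\|\nabla F(x)\|=\|x\|$, EMFCQ fails whenever $\|x^i\|\to\infty$. However, $\nabla g$ is bounded, and a $(\tau,0)$-degenerate point satisfies $\|x\|\le\tau(1/\|x\|+\|\nabla g(x)\|)$. Thus $(\mathrm{MF}_0)$ holds.

## 3 Exact penalty property

The results on $\widetilde f_\sigma$ use the following form of the standing assumption of [20].

**Assumption (L)** The problem $(P)$ is feasible and $f$ is bounded below on $D_F$.

**Lemma 3.1** *Let $\alpha\in(0,1]$, $\kappa=\alpha/(2-\alpha)$ and $\gamma>0$. There is $C_\gamma$ such that*
$$\gamma\psi(x)^\alpha\le\frac{\phi(\Delta(x,\varepsilon))}{2\varepsilon}+C_\gamma\varepsilon^\kappa\qquad\text{whenever }0<\varepsilon\le\bar\varepsilon,\ \Delta(x,\varepsilon)<a.$$
*In particular, $\widetilde f_\sigma(x,\varepsilon)\ge f(x)+\gamma\psi(x)$ for all $(x,\varepsilon)$ when $\sigma$ is large.*

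*Proof* We have $\psi(x)^\alpha\le\Delta^{\alpha/2}+(\varepsilon\|\omega\|)^\alpha$ and $\Delta^{\alpha/2}=(\Delta/\varepsilon)^{\alpha/2}(\varepsilon^\kappa)^{1-\alpha/2}$. Apply Young's inequality, and use $\phi(\Delta)\ge\phi'(0)\Delta$ and $\kappa\le\alpha$. For the last statement, take $\alpha=1$ and use $\beta(\varepsilon)\ge\beta_1\varepsilon$. □

The next lemma is essentially contained in [20, Sect. 5].

**Lemma 3.2** *Let (L) hold. If $\sigma_i\to\infty$ and $\widetilde f_{\sigma_i}(x^i,\varepsilon_i)\le c<\infty$, then $\varepsilon_i\to0$ and $\psi(x^i)\to0$. Moreover, $\lim_{\sigma\to\infty}l(\sigma)=\theta(0^+)$.*

*Proof* Put $M=c-\inf_{D_F}f$. Then $\sigma_i\beta_1\varepsilon_i\le M$. By Lemma 3.1, for each $\gamma$ we have $\gamma\psi(x^i)\le M$ for large $i$. This proves the first statement. Applied to approximate minimizers, it gives $\lim l(\sigma)\ge\theta(0^+)$.

Conversely, $\psi(x)\le\eta$ implies $\Delta(x,\eta)\le\eta^2(1+\|\omega\|)^2$. So $l(\sigma)\le\theta(\eta)+O(\eta)+\sigma\beta(\eta)$, and we let $\eta\downarrow0$. □

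**Lemma 3.3** *Let (L) hold and $\sigma_i\to\infty$. Let $(x^i,\varepsilon_i)$ be local minimizers of $\widetilde f_{\sigma_i}$ with $\varepsilon_i>0$ and values at most $c<\infty$. Put $b^i=\varepsilon_i\omega$, $r_i=\psi(x^i,b^i)$ and $\rho_i=r_i/\varepsilon_i$. Then $r_i\to0$, $\rho_i\to\infty$, and there is $C$ such that, for large $i$,*

(1) $\sigma_i\beta'(\varepsilon_i)\le C\rho_i^2$;

(2) *$x^i$ is a local minimizer on $X$ of $\psi(z,b^i)+C\rho_i^{-1}|g(z)-g(x^i)|$.*

*Proof* Lemma 3.2 gives $r_i\to0$. For $\varepsilon\le\varepsilon_i$ we have $\sqrt{\Delta(x^i,\varepsilon)}\le r_i+(\varepsilon_i-\varepsilon)\|\omega\|$. Hence the function
$$\varepsilon\mapsto\frac{\phi\big((r_i+(\varepsilon_i-\varepsilon)\|\omega\|)^2\big)}{2\varepsilon}+\sigma_i\beta(\varepsilon)$$
has a nonpositive left derivative at $\varepsilon_i$. Since $\phi(t)\le t\phi'(t)$, this yields
$$\sigma_i\beta'(\varepsilon_i)\le\phi'(r_i^2)\big(\rho_i^2/2+\rho_i\|\omega\|\big).$$
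Therefore $\rho_i\to\infty$, and (1) follows.

Now let $z\in X$ be near $x^i$, with $\psi(z,b^i)<r_i$. Local minimality and convexity of $\phi$ give
$$f(z)-f(x^i)\ge\frac{\phi'(0)}{2\varepsilon_i}\big(r_i^2-\psi(z,b^i)^2\big)\ge\frac{\phi'(0)\rho_i}2\big(r_i-\psi(z,b^i)\big).$$
The numbers $f(x^i)$ are bounded. So $|f(z)-f(x^i)|\le C'|g(z)-g(x^i)|$ near $x^i$, with $C'$ independent of $i$. This proves (2). □

**Lemma 3.4** *Let $(\mathrm{MF}_0)$ hold. There are $\tau,R>0$ such that every $x\in X$ with $\|x\|\ge2R$ and $\psi(x)\le\tau/4$ admits a feasible point $z$ with*
$$\frac{\|z-x\|}{\|x\|}+|g(z)-g(x)|\le\frac2\tau\psi(x).\tag{3.1}$$

*Proof* Choose $\tau,R$ so that all $(\tau,0)$-degenerate points have norm less than $R$. As in Ekeland's principle, let $z$ minimize over $X$ the coercive function
$$\psi(\cdot)+\frac\tau2\left(\frac{\|\cdot-x\|}{\|x\|}+|g(\cdot)-g(x)|\right).$$
Comparison with $x$ gives (3.1) and $\psi(z)\le\psi(x)$. In particular, $R\le\|z\|\le2\|x\|$. By the triangle inequality, $z$ also minimizes $\psi(\cdot)+\tau(\|\cdot-z\|/\|z\|+|g(\cdot)-g(z)|)$. If $\psi(z)>0$, then $z$ is $(\tau,0)$-degenerate with $b=0$, which is impossible. □

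**Theorem 3.1** *Let $(\mathrm{MF}_0)$ hold. Then $(P)$ has no duality gap. If (L) also holds, then:*

(1) *$\widetilde f_\sigma$ is globally exact if and only if it is locally exact at every optimal solution of $(P)$. The solution set may be unbounded or empty.*

(2) *In the box case, let $c\in\mathbb R$ and let MFCQ hold at the feasible points with $f\le c$. For large $\sigma$, every local minimizer of $\widetilde f_\sigma$ with value at most $c$ has the form $(x^*,0)$, where $x^*$ is a local solution of $(P)$.*

*Proof* Suppose that $\theta(0^+)<\theta(0)$. Take $x^i\in X$ with $\psi(x^i)\to0$ and $f(x^i)\to\theta(0^+)$. An accumulation point would be feasible with value below $\theta(0)$, so $\|x^i\|\to\infty$. Lemma 3.4 gives feasible points $z^i$ with $g(z^i)-g(x^i)\to0$. The map $t\mapsto t/(1+|t|)$ extends to a homeomorphism of $[-\infty,\infty]$ onto $[-1,1]$. Hence $f(z^i)\to\theta(0^+)$, a contradiction.

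(1) Necessity is clear. For sufficiency, put $\bar g=\theta(0)/(1+|\theta(0)|)$. For $x$ as in Lemma 3.4, we have $g(x)\ge\bar g-2\psi(x)/\tau$. The inverse of $t\mapsto t/(1+|t|)$ is increasing, and is Lipschitz near $\bar g$. So there are $\gamma,\eta>0$ with
$$f(x)+\gamma\psi(x)\ge\theta(0)\qquad\text{for }x\in X,\ \|x\|\ge2R,\ \psi(x)\le\eta.\tag{3.2}$$
Suppose that $\widetilde f_{\sigma_i}(x^i,\varepsilon_i)<\theta(0)$ with $\sigma_i\to\infty$. By Lemmas 3.1, 3.2 and (3.2), the sequence $\{x^i\}$ is bounded. A subsequence of $(x^i,\varepsilon_i)$ therefore tends to $(x^*,0)$ with $x^*$ optimal. Since $\widetilde f_\sigma$ is nondecreasing in $\sigma$, this contradicts local exactness at $x^*$.

(2) Suppose that there is a sequence as in Lemma 3.3. Its nonzero points $x^i$ are $(\tau_i,0)$-degenerate for large $i$, with $\tau_i\to0$. So $\{x^i\}$ is bounded. An accumulation point is feasible and has $f\le c$, so EMFCQ holds for $\{x^i\}$. But $g$ is Lipschitz on bounded subsets of $X$, and Lemma 3.3(2) contradicts Lemma 2.1. Thus $\varepsilon=0$ for large $\sigma$, and the conclusion follows from (2.1). □

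**Remark 3.1** Part (1) is a localization principle in the sense of Dolgopolik [6, 8]. Here it comes with no boundedness assumption on level sets or on minimizers. Also, (3.2) uses only $(\mathrm{MF}_0)$ and finiteness of $\theta(0)$. Under these two conditions, (L) therefore holds automatically for barrier-type functions with $a$ and $\bar\varepsilon$ small.

For semialgebraic data, a suitable $\beta$ makes all constraint qualifications unnecessary. We use semialgebraic selection, and the fact that a semialgebraic function of one variable has a convergent Puiseux expansion to the right of zero [9, 10]. The next lemma adapts Kurdyka's proof of the gradient inequality [15]. Lengths are measured by the bounded function $g$, so compactness is not needed.

**Lemma 3.5** *Let the data be semialgebraic. There are $\alpha\in(0,1]$ and $c_0,r_0>0$ with the following property. If $r=\psi(x,b)\in(0,r_0)$, $\|b\|\le r/2$, $\mu\ge0$, and $x$ is a local minimizer on $X$ of $\psi(z,b)+\mu|g(z)-g(x)|$, then $\mu\ge c_0r^{1-\alpha}$.*

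*Proof* For given $r$, let $\mu(r)$ be the infimum of the $\mu$ that occur in this way. If $\mu(r)=\infty$ for all small $r$, there is nothing to prove. Otherwise $\mu(r)$ is finite for all small $r$. Select semialgebraic $x(r),b(r)$ that satisfy the conditions with $\mu=\mu(r)+r$.

For small $r$, the functions $x(r)$, $b(r)$ and $G(r)=g(x(r))$ are $C^1$. Since $\|b(r)\|\le r/2$ and $G$ is bounded, their Puiseux expansions give $\|b'(r)\|\le3/4$ and $|G'(r)|\le Cr^{\alpha-1}$ for some $\alpha\in(0,1]$. For $r'<r$,
$$\psi(x(r'),b(r))\le r'+\|b(r')-b(r)\|\le r-(r-r')/4.$$
Let $r'\uparrow r$. Local minimality gives $1/4\le(\mu(r)+r)|G'(r)|$. The claim follows because $r=o(r^{1-\alpha})$. □

**Theorem 3.2** *Let the data be semialgebraic and let (L) hold. Take $\bar\varepsilon<1$ and $\beta(\varepsilon)=1/\ln(1/\varepsilon)$.*

(1) *For each $c\in\mathbb R$ and all large $\sigma$, the local minimizers of $\widetilde f_\sigma$ with value at most $c$ are exactly the pairs $(x^*,0)$, where $x^*$ is a local solution of $(P)$ and $f(x^*)\le c$.*

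(2) *$\widetilde f_\sigma$ is globally exact if and only if $(P)$ has no duality gap.*

*Proof* (1) Suppose that there is a sequence as in Lemma 3.3. For large $i$ we have $\|b^i\|\le r_i/2$, so Lemma 3.5 gives $C/\rho_i\ge c_0(\rho_i\varepsilon_i)^{1-\alpha}$. Thus $\rho_i^2=O(\varepsilon_i^{\kappa-1})$, where $\kappa=\alpha/(2-\alpha)$. By Lemma 3.3(1), $\sigma_i=O(\varepsilon_i^\kappa\ln^2\varepsilon_i)$, which is absurd. Hence for large $\sigma$ all local minimizers in question have the stated form.

Conversely, let $x^*$ be optimal in a closed ball $B$ centered at $x^*$. The perturbation function of the problem restricted to $B$ is semialgebraic, and is continuous at zero by compactness. Its Puiseux expansion gives $f(x)\ge f(x^*)-\gamma\psi(x)^\alpha$ near $x^*$, for some $\gamma>0$ and $\alpha\in(0,1]$. Lemma 3.1 yields
$$\widetilde f_\sigma(x,\varepsilon)\ge f(x^*)-C_\gamma\varepsilon^\kappa+\sigma\beta(\varepsilon).$$
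As $\varepsilon^\kappa=o(\beta(\varepsilon))$, the pair $(x^*,0)$ is a local minimizer for every $\sigma>0$.

(2) Necessity follows from Lemma 3.2. If there is no gap, the Puiseux expansion gives $\theta(\eta)\ge\theta(0)-\gamma\eta^\alpha$ for $0\le\eta\le\eta_0$, with some $\gamma,\eta_0>0$ and $\alpha\in(0,1]$. For large $\sigma$, a point with $\widetilde f_\sigma(x,\varepsilon)<\theta(0)$ has $\psi(x)\le\eta_0$, by Lemma 3.2. By Lemma 3.1 it also satisfies $\widetilde f_\sigma(x,\varepsilon)\ge f(x)+\gamma\psi(x)^\alpha\ge\theta(0)$, a contradiction. □

**Remark 3.2** Part (2) and the converse half of part (1) follow the known use of Łojasiewicz inequalities in [3, 14]. The exclusion of local minimizers with $\varepsilon>0$ on unbounded sets appears to be new. Unlike [20, Theorem 3.1], Theorems 3.1(2) and 3.2(1) are restricted to a level $c$, and they assume no constraint qualification at infeasible points of bounded norm.

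## 4 The codimension of duality gaps

An o-minimal structure is a class of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*. The semialgebraic sets form one such structure, and another contains $\exp$ and $\ln$. We use the following standard facts [9, 10].

(D1) Sets described by first-order formulas in definable data are definable. Definable set-valued maps have definable selections.

(D2) For a definable family of functions of one variable, there is $N$ such that the domain of each member splits into at most $N$ points and open intervals, and the member is $C^1$ and monotone on each interval. In particular, limits at infinity exist in $[-\infty,\infty]$.

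(D3) A definable set of dimension $s\ge1$ contains the image of an open cube of $\mathbb R^s$ under a definable $C^1$ embedding. A definable function on a cube is $C^1$ on an open subset whose complement has measure zero.

(D4) Closure and projection do not increase the dimension of a definable set. If all its fibers over $\mathbb R^k$ have dimension at most $s$, then it has dimension at most $s+k$.

Throughout this section, $X,K,f,F$ are definable. Polynomials carry the Euclidean norm of their coefficients, and the empty set has infinite codimension. All exceptional sets below are definable by (D1).

The idea is that a degeneracy at infinity is present on *every* large sphere. Each sphere imposes an approximate linear equation on the tangent space of the exceptional set. Polynomial interpolation shows that the equations coming from $d+1$ spheres are independent. The first lemma is a standard consequence of o-minimality.

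**Lemma 4.1** *Let $U\subset\mathbb R^s$ be an open cube and $H:U\times(R_0,\infty)\to\mathbb R^q$ be definable. Suppose that $H(\xi,R)\to H_\infty(\xi)\in\mathbb R^q$ for each $\xi$ as $R\to\infty$. Then $D_\xi H(\cdot,R)\to DH_\infty$ in measure on $U$.*

*Proof* We may assume that $q=1$ and $H_\infty=0$. On an interval where a $C^1$ function $h$ is monotone, the integral of $|h'|$ over $\{|h|<\tau\}$ is at most $2\tau$. By (D2) and Fubini's theorem,
$$\int_{\{|H(\cdot,R)|<\tau\}}\|D_\xi H(\xi,R)\|\,d\xi\le C\tau,$$
with $C$ independent of $R$ and $\tau$. Hence, for $\delta>0$,
$$\operatorname{meas}\{\|D_\xi H(\cdot,R)\|>\delta\}\le\operatorname{meas}\{|H(\cdot,R)|\ge\tau\}+C\tau/\delta.$$
Let $R\to\infty$ and then $\tau\downarrow0$. □

**Lemma 4.2** *Let $w\in\{0,1\}$, $w\le d$ and $R\ge1$. Let $x^0,\dots,x^{d-w}$ satisfy $\big|\|x^j\|-(j+1)R\big|\le R/4$. There are $\ell_j\in\mathcal P_d$ with*
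$$\ell_j(x^i)=\delta_{ij}R^w,\qquad\|\ell_j\|\le C,\qquad|\ell_j(x)|\le CR^w(1+\|x\|/R)^d,$$
*where $C$ depends only on $n$ and $d$.*

*Proof* Take
$$\ell_j(x)=\left(\frac{R\langle x,x^j\rangle}{\|x^j\|^2}\right)^{w}\prod_{i\ne j}\frac{\langle x-x^i,x^j-x^i\rangle}{\|x^j-x^i\|^2}.$$
We have $\|x^j-x^i\|\ge R/2$ and $3R/4\le\|x^i\|\le(d+2)R$. So each factor of the product has constant term at most $2(d+2)$ in absolute value, and gradient of norm at most $2/R$. The linear form in front has gradient of norm at most $4/3$. □

**Theorem 4.1** *Let $w\in\{0,1\}$. The set $E_w$ of those $p\in\mathcal P_d^m$ for which $P(0,p)$ violates $(\mathrm{MF}_w)$ has codimension at least $d+1-w$.*

*Proof* Suppose that its codimension is at most $d-w$. Then $s=\dim E_w\ge1$. Let $\xi\mapsto p_\xi$ be a definable $C^1$ embedding of a cube $U\subset\mathbb R^s$ into $E_w$. After shrinking $U$, we have $\|\zeta\|\le C\|Dp_\xi\zeta\|$ for all $\xi\in U$ and $\zeta\in\mathbb R^s$. Below, $C$ denotes constants independent of $\xi$, $R$ and $\delta$.

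*Step 1: degenerate points on all large spheres.* Let $\tau_0(\xi,R)$ be the infimum of those $\tau$ for which $P(0,p_\xi)$ has a $(\tau,w)$-degenerate point of norm $R$. For fixed $\xi$ and $\tau$, the norms of such points form an unbounded definable subset of $\mathbb R$, which contains a half-line. Therefore
$$\tau(\xi,R):=\tau_0(\xi,R)+1/R\to0\qquad(R\to\infty).$$
The radius beyond which $\tau(\xi,R)<1$ is a definable function of $\xi$. After shrinking $U$ again, it is bounded by some $R_0$.

For $R>R_0$, select definably a $(\tau(\xi,R),w)$-degenerate point $x(\xi,R)$ of norm $R$, a corresponding vector $b(\xi,R)$, and a point $y(\xi,R)\in K$ nearest to $F(x)+p_\xi(x)-b$. The residual
$$e(\xi,R)=F(x)+p_\xi(x)-b-y$$
is nonzero. As $R\to\infty$, the maps $e/R^w$ and $b/R^w$ tend to zero pointwise. The bounded maps $x/R$ and $g(x)$ have finite limits by (D2). By Lemma 4.1,
$$\Lambda(\xi,R):=\frac{\|D_\xi e\|+\|D_\xi b\|}{R^w}+\tau(\xi,R)\left(\frac{\|D_\xi x\|}R+\|D_\xi(g\circ x)\|\right)\to0$$
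in measure. Given $\delta>0$, we can thus fix a large $R$ and a point $\xi$ with the following property. At each radius $R_j=(j+1)R$, $0\le j\le d-w$, these four maps are differentiable at $\xi$, and $\Lambda(\xi,R_j)\le\delta$.

*Step 2: one equation for each sphere.* Fix $j$ and $\zeta\in\mathbb R^s$, and put $q=Dp_\xi\zeta$. Write $x_t,b_t,y_t,e_t$ for the selections at $(\xi+t\zeta,R_j)$. Put $x^j=x_0$ and $\lambda_j=e_0/\|e_0\|$. Let $\psi_\xi$ be the violation function of $P(0,p_\xi)$. Since $y_t\in K$,
$$\begin{aligned}\psi_\xi(x_t,b_0)&\le\big\|e_t+b_t-b_0-(p_{\xi+t\zeta}-p_\xi)(x_t)\big\|\\&=\|e_0\|+t\lambda_j^T\big(D_\xi e\,\zeta+D_\xi b\,\zeta-q(x^j)\big)+o(t).\end{aligned}$$
On the other hand, degeneracy of $x_0$ gives, for small $|t|$,
$$\psi_\xi(x_t,b_0)\ge\|e_0\|-\tau(\xi,R_j)R_j^w\left(\frac{\|x_t-x_0\|}{R_j}+|g(x_t)-g(x_0)|\right).$$
Letting $t\to0$ from both sides, we get $|\lambda_j^Tq(x^j)|\le\delta R_j^w\|\zeta\|$. Thus, with $T$ the range of $Dp_\xi$,
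$$|\lambda_j^Tq(x^j)|\le C\delta R^w\|q\|\qquad\text{for all }q\in T,\ 0\le j\le d-w.\tag{4.1}$$

*Step 3: independence.* Take $\ell_j$ from Lemma 4.2. The maps $q=\sum_ja_j\ell_j\lambda_j$ satisfy $\lambda_j^Tq(x^j)=a_jR^w$, so they form a space of dimension $d+1-w$. Since $T$ has codimension at most $d-w$, it contains such a $q$ with $\max_j|a_j|=1$. Then $\|q\|\le C$, and (4.1) gives $1\le C\delta$. This is false for small $\delta$. □

**Theorem 4.2** *Let the data of $(P)$ be definable, and let $d,d_0\ge0$.*

(1) *For each $p_0$, the set of $p\in\mathcal P_d^m$ for which $P(p_0,p)$ has a duality gap has codimension at least $d+1$. The set of $p$ for which $P(p_0,p-b)$ has a duality gap for some $b\in\mathbb R^m$ has codimension at least $d$.*

(2) *For each $p$, the set of $p_0\in\mathcal P_{d_0}$ for which $P(p_0,p)$ has a finite optimal value and an unbounded feasible minimizing sequence has codimension at least $d_0$. This set contains all $p_0$ for which the optimal value is finite and not attained.*

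(3) *The set of pairs $(p_0,p)$ for which $P(p_0,p)$ satisfies $-\infty<\theta(0^+)<\theta(0)$ has codimension at least $d+d_0+1$.*

By (D4), the bounds in (1) and (2) also hold in the space of pairs.

*Proof* (1) Apply Theorem 4.1 with the objective $f+p_0$. Then use Theorem 3.1 for the first statement, and Proposition 2.1 together with Theorem 3.1 for the second.

(2) Suppose that the codimension is at most $d_0-1$. Parametrize a piece of the set of full dimension by $\xi\in U$, as before. Let $S$ be the feasible set, $f_\xi=f+p_{0,\xi}$, and $c(\xi)$ the optimal value. We may assume that $c$ is $C^1$. Define
$$V(\xi,R)=\min_{x\in S}\Big\{f_\xi(x)+\big|\|x\|/R-1\big|\Big\}.$$
The minimum exists by coercivity, and $V\ge c$. The unbounded minimizing sequence and (D2) give $V(\xi,R)\to c(\xi)$ as $R\to\infty$.

Every minimizer $x$ satisfies $|\|x\|/R-1|\le V-c$. With this $x$ fixed, the expression in braces is a $C^1$ function of $\xi$ that touches $V(\cdot,R)$ from above. So, wherever $V(\cdot,R)$ is differentiable,
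$$D_\xi V\,\zeta=q_0(x),\qquad q_0=Dp_{0,\xi}\zeta.$$

Given $\delta>0$, Lemma 4.1 now provides $\xi$, $R$ and points $x^0,\dots,x^{d_0}$, placed as in Lemma 4.2, with $|q_0(x^j)-Dc(\xi)\zeta|\le\delta\|\zeta\|$ for all $\zeta$. The tangent vectors $q_0$ with $Dc(\xi)\zeta=0$ form a subspace of codimension at most $d_0$ in $\mathcal P_{d_0}$. It contains some $\sum_ja_j\ell_j$ with $\max_j|a_j|=1$. As before, $1\le C\delta$, a contradiction.

(3) We use two penalty parameters of different sizes. Suppose that the codimension is at most $d+d_0$. Parametrize a piece of full dimension by $\xi\mapsto(p_{0,\xi},p_\xi)$, and write $f_\xi,\psi_\xi,\theta_\xi$ for the corresponding functions. We may assume that $c(\xi)=\theta_\xi(0^+)$ is $C^1$. Define
$$W(\xi,\sigma,x)=\max\{f_\xi(x),c(\xi)-1\}+\sigma\psi_\xi(x),$$
$$L(\xi,\sigma)=\inf_{x\in X}W(\xi,\sigma,x),\qquad V(\xi,\sigma,R)=\min_{x\in X}\Big\{W(\xi,\sigma,x)+\big|\|x\|/R-1\big|\Big\}.$$

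Because of the gap, there is a sequence in $X$ tending to infinity along which $\psi_\xi\to0$ and $f_\xi\to c(\xi)$. So $V_\infty=\lim_{R\to\infty}V$ satisfies $c-1\le L\le V_\infty\le c$. Also, $L\ge\min\{\theta_\xi(\eta),c-1+\sigma\eta\}$ for every $\eta>0$. Hence $L$ and $V_\infty$ tend to $c$ pointwise as $\sigma\to\infty$.

Let $M\ge1$ be a constant to be fixed below, and let $0<\delta\le1/(8(d+d_0+1))$. Apply Lemma 4.1 to $V_\infty$ as $\sigma\to\infty$. We obtain $\sigma_1\ge1$ and $\sigma_2=M\sigma_1$ such that, on a subset of $U$ of positive measure, both $\sigma\in\{\sigma_1,\sigma_2\}$ satisfy
$$\|D_\xi V_\infty-Dc\|\le\delta,\qquad L\ge c-\delta,\qquad\theta_\xi(2/\sigma)>c-1.$$
Next apply Lemma 4.1 to $V$ as $R\to\infty$. We obtain a point $\xi$ of this subset and $R\ge1$ such that
$$\|D_\xi V-Dc\|\le2\delta,\qquad V<\min\{c+\delta,\theta_\xi(0)\}\tag{4.2}$$
for both values of $\sigma$ and all radii $R_j=(j+1)R$ with $0\le j\le\max\{d,d_0\}$.

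Let $x$ be a minimizer defining one of these values $V(\xi,\sigma,R_j)$. It has three properties:

- $|\|x\|/R_j-1|\le V-L\le2\delta$, so $|\|x\|-R_j|\le R/4$;
- $\sigma\psi_\xi(x)\le V-c+1\le2$, so $f_\xi(x)>c-1$;
- $f_\xi(x)\le V<\theta_\xi(0)$, so $\psi_\xi(x)>0$.

Let $y\in K$ be nearest to $F(x)+p_\xi(x)$, and let $\lambda$ be the unit vector along $F(x)+p_\xi(x)-y$. Near $\xi$, the $C^1$ function
$$\xi'\mapsto f_{\xi'}(x)+\sigma\|F(x)+p_{\xi'}(x)-y\|+\big|\|x\|/R_j-1\big|$$
touches $V(\cdot,\sigma,R_j)$ from above. So, if $(q_0,q)$ is the tangent vector corresponding to $\zeta$,
$$D_\xi V\,\zeta=q_0(x)+\sigma\lambda^Tq(x).$$

Denote these points and vectors by $x^i,\lambda_i$ $(0\le i\le d_0)$ for $\sigma_1$, and by $\hat x^j,\hat\lambda_j$ $(0\le j\le d)$ for $\sigma_2$. The tangent vectors with $Dc(\xi)\zeta=0$ form a subspace $T'$ of codimension at most $d+d_0+1$ in $\mathcal P_{d_0}\times\mathcal P_d^m$. By (4.2), on $T'$,
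$$\begin{aligned}|q_0(x^i)+\sigma_1\lambda_i^Tq(x^i)|&\le C\delta\|(q_0,q)\|,\\ |q_0(\hat x^j)+\sigma_2\hat\lambda_j^Tq(\hat x^j)|&\le C\delta\|(q_0,q)\|.\end{aligned}\tag{4.3}$$

Let $\ell_i\in\mathcal P_{d_0}$ and $\hat\ell_j\in\mathcal P_d$ be given by Lemma 4.2, with $w=0$, for the two sets of points. The pairs
$$q_0=\sum_ia_i\ell_i,\qquad q=\sigma_2^{-1}\sum_j\hat a_j\hat\ell_j\hat\lambda_j$$
form a space of dimension $d+d_0+2$. So $T'$ contains one with $\max\{A,\hat A\}=1$, where $A=\max_i|a_i|$ and $\hat A=\max_j|\hat a_j|$. Lemma 4.2 and (4.3) give
$$A\le C_1\hat A/M+C_1\delta,\qquad\hat A\le C_1A+C_1\delta,$$
where $C_1\ge1$ does not depend on $M$, $\delta$, $\sigma_1$, $R$ or $\xi$. Choose $M=2C_1^2$. Then $A$ and $\hat A$ are both $O(\delta)$, a contradiction for small $\delta$. □

**Corollary 4.1** *Let $X$ be closed and definable, and let $F:X\to\mathbb R^m$ be continuous and definable. The set of $p\in\mathcal P_d^m$ for which $(F+p)(X)$ is not closed has codimension at least $d$.*

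*Proof* Take $f=0$ and $K=\{0\}$ in the second statement of Theorem 4.2(1). □

For semialgebraic data and $d=1$, this is the closedness theorem of Dinh, Jelonek and Pham [5].

## 5 Penalty function methods

We recall the method of [20, Algorithm 5.1].

**Algorithm 5.1** Choose $\bar\delta>0$, $\delta_0>0$, $\sigma_0\ge1$ and $\rho>1$. For $j=0,1,\dots$:

*Step 1.* If $\widetilde f_{\sigma_j}$ has a minimizer, let $(x^j,\varepsilon_j)$ be one, and stop if $\varepsilon_j=0$.

*Step 2.* If it has none, choose $(x^j,\varepsilon_j)$ with $\widetilde f_{\sigma_j}(x^j,\varepsilon_j)\le l(\sigma_j)+\delta_j$, and stop if $\varepsilon_j=0$ and $\delta_j\le\bar\delta$.

*Step 3.* Put $\delta_{j+1}=\delta_j/2$. Put $\sigma_{j+1}=\rho\sigma_j$ if $\varepsilon_j>0$, and $\sigma_{j+1}=\sigma_j$ otherwise.

A family of problems $(P_t)$ of the form $(P)$, with $t$ in a subset of $\mathbb R^k$, is *definable* if $X_t,K_t,f_t,F_t$ are definable jointly with $t$. Continuity in $t$ is not required.

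**Theorem 5.1** *Let $(P_t)$ be a definable family with $k\le d$ parameters. There is an open set $\mathcal G\subset\mathcal P_d^m$, whose complement has measure zero, such that the following holds for every $p\in\mathcal G$ and every $t$.*

(1) *The problem $P_t(0,p)$ satisfies $(\mathrm{MF}_0)$ and has no duality gap.*

(2) *If it satisfies (L), then Algorithm 5.1 either stops at an optimal or $\bar\delta$-optimal solution, or generates a sequence with $\psi(x^j)\to0$ and $f_t(x^j)\to\theta(0)$.*

(3) *If it satisfies (L) and has an optimal solution, then the algorithm stops after finitely many iterations in each of two cases:*

- *the box case, with MFCQ at the optimal solutions;*
- *semialgebraic data, with $\beta$ as in Theorem 3.2.*

*Proof* (1) Let $N=\dim\mathcal P_d^m$. By Theorem 4.1 and (D4), the pairs $(t,p)$ that violate $(\mathrm{MF}_0)$ form a set of dimension at most $k+N-d-1<N$. Let $\mathcal G$ be the complement of the closure of its projection to $\mathcal P_d^m$, and apply Theorem 3.1.

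(2) At termination, $x^j$ is feasible, and the claim follows from $l(\sigma_j)\le\theta(0)$. If the algorithm does not stop, then $\varepsilon_j>0$ for large $j$, so $\sigma_j\to\infty$. Lemma 3.2 gives $\psi(x^j)\to0$. Therefore
$$\theta(0^+)\le\liminf f_t(x^j)\le\limsup f_t(x^j)\le\theta(0),$$
and (1) completes the argument.

(3) In the first case, MFCQ at an optimal solution implies that it is a local minimizer of $f_t+\gamma\psi$ on $X_t$ for some $\gamma$ [2]. By Lemma 3.1 and Theorem 3.1(1), $\widetilde f_\sigma$ is globally exact. In the second case, this follows from Theorem 3.2(2). For large $\sigma$, minimizers therefore exist and all have $\varepsilon=0$. So $\sigma_j\to\infty$ is impossible. □

**Corollary 5.1** *Let $(P_t)$ be a definable family with $k$ parameters.*

(1) *If $k\le d-1$, then for almost every $p$ the conclusions of Theorem 5.1 hold for $P_t(0,p-b)$, for all $t$ and all $b\in\mathbb R^m$.*

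(2) *If $k\le d+d_0$, then for almost every $(p_0,p)$ each problem $P_t(p_0,p)$ that satisfies (L) has no duality gap, and conclusion (2) of Theorem 5.1 holds for it.*

*Proof* Repeat the dimension count. For (1), use Theorem 4.1 with $w=1$ and Proposition 2.1. For (2), use Theorem 4.2(3), noting that (L) makes $\theta(0^+)$ finite. □

## 6 Examples and sharpness

**Example 6.1** Let $X=[0,\infty)$, $K=\{0\}$, $f(x)=1/(1+x)$ and $F(x)=(x-1)/(1+x)^2$. Then $\theta(0^+)=0$ and $\theta(0)=1/2$. Here $\dim\mathcal P_d=d+1$.

The point $p=0$ gives a gap and has codimension $d+1$. The constants $p$ give a gap for some right-hand side and have codimension $d$. The pairs with $p=0$ and $p_0$ constant give a gap with finite dual value and have codimension $d+d_0+1$. With $K=\mathbb R$ instead, the constants $p_0$ give an unattained optimal value and have codimension $d_0$. Thus all bounds in Theorem 4.2 are attained for all $d,d_0\ge0$.

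The same codimensions occur when the whole problem is polynomial.

**Theorem 6.1** *Let $d\ge2$ and $d_0\ge1$. Consider the space of all problems $(P)$ with $X=[1,\infty)\times[0,\infty)$, $K=\{0\}$, $f\in\mathcal P_{d_0}$ and $F\in\mathcal P_d^m$.*

(1) *For $m=1$, the problems with an unattained finite optimal value have codimension exactly $d_0$.*

(2) *For $m=2$, the feasible problems with a duality gap have codimension exactly $d+1$. The problems with a gap for some right-hand side have codimension exactly $d$.*

(3) *For $m=2$ and $d_0\le d$, the problems with $-\infty<\theta(0^+)<\theta(0)<\infty$ have codimension exactly $d+d_0+1$.*

*Proof* The lower bounds follow from Theorem 4.2 applied to zero data. It remains to find submanifolds of the stated codimensions inside these sets.

Use the coordinates $z=1/x_1\in(0,1]$ and $s=x_2/x_1\ge0$. Let $F_1\in\mathcal P_d$ be close to
$$\bar F_1=x_2^d-x_1^d-x_1^{d-2}.$$
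Then $G(z,s)=z^dF_1(1/z,s/z)$ is a polynomial of degree at most $d$ close to $s^d-1-z^2$. For $z\in[0,1]$, we have $G\le-1/2$ when $0\le s\le1/2$, while $\partial_sG$ is bounded below by a positive constant when $s\ge1/2$. Hence $G(z,\cdot)$ has a unique zero $S(z)\ge0$. This zero is analytic in $z$ and in the coefficients of $F_1$, and for some $c_1>0$,
$$|G(z,s)|\ge c_1|s-S(z)|\qquad(0\le z\le1,\ s\ge0).\tag{6.1}$$
The zero set of $F_1$ in $X$ is the curve $x(z)=(1/z,S(z)/z)$, $0<z\le1$.

For $h\in\mathcal P_r$, Taylor's formula applied to $z^rh(x(z))$ gives
$$h(x(z))=\sum_{j=0}^r\alpha_j(h)z^{-j}+z\,h^\flat(z).$$
The numbers $\alpha_j(h)$ and the function $h^\flat$ on $[0,1]$ depend analytically on the coefficients of $h$ and $F_1$. Adding $tx_1^j$ to $h$ adds $t$ to $\alpha_j(h)$ and changes nothing else. Consequently, setting $\nu$ of the $\alpha_j(h)$ equal to zero defines a submanifold of codimension $\nu$.

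Let $h_0=x_2-x_1$. For $F_1=\bar F_1$, all $\alpha_j(h_0)$ vanish, and
$$h_0^\flat(z)=\frac{(1+z^2)^{1/d}-1}{z^2}>0\quad\text{on }[0,1],\qquad h_0^\flat(0)=1/d.$$

(1) Take $f$ near $h_0$ with $\alpha_1(f)=\dots=\alpha_{d_0}(f)=0$. Then $f(x(z))=\alpha_0(f)+zf^\flat(z)$ with $f^\flat>0$. The infimum $\alpha_0(f)$ is not attained.

(2) Put $\bar F_2=h_0\big(h_0-(2^{1/d}-1)/2\big)$. Take $F_2\in\mathcal P_d$ near $\bar F_2$ with $\alpha_0(F_2)=\dots=\alpha_d(F_2)=0$. Then $F_2(x(z))=zF_2^\flat(z)$ and $F_2^\flat(0)<0<F_2^\flat(1)$. So the feasible set is nonempty and compact, while $\psi(x(z))\to0$ as $z\downarrow0$.

For every $f$ near $-x_1^{d_0}$ we have $f(x(z))\to-\infty$, so there is a duality gap. If $\alpha_0(F_2)$ is left free, only $d$ conditions remain, and the gap occurs for the right-hand side $b=(0,\alpha_0(F_2))$.

(3) Take $F$ as in (2), with all $d+1$ conditions, and $f$ as in (1). Then $\theta(0^+)\le\alpha_0(f)<\theta(0)<\infty$. If $x\in X$ and $|F_1(x)|\le1$, then (6.1) gives $|s-S(z)|\le z^d/c_1$. Since $z^{d_0}f(1/z,s/z)$ is a polynomial in $(z,s)$, we obtain
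$$|f(x)-f(x(z))|\le Cz^{d-d_0}\le C.$$
Hence $\theta(0^+)\ge\theta(1)>-\infty$. □

**Remark 6.1** Consider the family with objective $-x_1^{d_0}$ and constraints $\big(\bar F_1,\ \bar F_2+\sum_{j=0}^dt_jx_1^j\big)$. By the proof above, after every small perturbation it still has a feasible member with a duality gap. So the condition $k\le d$ in Theorem 5.1 cannot be relaxed.

In the same example, the leading forms of $F_1$ and $F_2$ have a common nontrivial zero as soon as $\alpha_d(F_2)=0$. That is a single equation. Nondegeneracy of the leading terms thus fails already in codimension one, whereas a duality gap requires codimension $d+1$.

**Example 6.2** Definability cannot be replaced by smoothness. Let $X=[0,\infty)$, $K=\{0\}\subset\mathbb R^2$ and $f=0$. Choose a $C^\infty$ curve $F$ that, on each interval $[i,i+e^{-i}]$ with $i=1,2,\dots$, passes within $1/i$ of every point of the disc of radius $e^i$ centered at the origin.

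For any polynomial map $p$, we have $\|p(i)\|\le e^i$ for large $i$, and the oscillation of $p$ on these intervals tends to zero. So $\inf_X\|F+p\|=0$ and $\theta(0^+)=0$. On the other hand, once the nonconstant part of $p$ is fixed, the constant terms for which $F+p$ has a zero lie on a smooth curve in $\mathbb R^2$, which has measure zero. Hence, for every $d$, almost every $p\in\mathcal P_d^2$ gives $\theta(0)=+\infty$ and a duality gap.

## References

1. Borwein, J.M., Moors, W.B.: Stability of closedness of convex cones under linear mappings. J. Convex Anal. **16**, 699–705 (2009)
2. Burke, J.V.: An exact penalization viewpoint of constrained optimization. SIAM J. Control Optim. **29**, 968–998 (1991)
3. Dedieu, J.-P.: Penalty functions in subanalytic optimization. Optimization **26**, 27–32 (1992)
4. Dinh, S.T., Ha, H.V., Pham, T.S.: A Frank–Wolfe type theorem for nondegenerate polynomial programs. Math. Program. **147**, 519–538 (2014)
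5. Dinh, S.T., Jelonek, Z., Pham, T.S.: Stability of closedness of semi-algebraic sets under continuous semi-algebraic mappings. Proc. Am. Math. Soc. **150** (2022)
6. Dolgopolik, M.V.: A unifying theory of exactness of linear penalty functions. arXiv:1802.00404
7. Dolgopolik, M.V.: Smooth exact penalty functions II: a reduction to standard exact penalty functions. arXiv:1801.07769
8. Dolgopolik, M.V.: A unified approach to the global exactness of penalty and augmented Lagrangian functions II: extended exactness. arXiv:1710.01961
9. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
10. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
11. Hamada, N., Hayano, K., Teramoto, H.: Constraint qualification for generic parameter families of constraints in optimization. arXiv:2510.02381
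12. Huyer, W., Neumaier, A.: A new exact penalty function. SIAM J. Optim. **13**, 1141–1158 (2003)
13. Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. **335**, 882–901 (2007)
14. Jiao, L., Pham, T.S., Tuyen, N.V.: Exact penalty functions in optimization with unbounded constraint sets. arXiv:2507.03424
15. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
16. Kurdyka, K., Orro, P., Simon, S.: Semialgebraic Sard theorem for generalized critical values. J. Differ. Geom. **56**, 67–92 (2000)
17. Lee, G.M., Pham, T.S.: Generic properties for semialgebraic programs. SIAM J. Optim. **27**, 2061–2084 (2017)
18. Pataki, G., Tunçel, L.: On the generic properties of convex optimization problems in conic form. Math. Program. **89**, 449–457 (2001)
19. Rabier, P.J.: Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds. Ann. Math. **146**, 647–691 (1997)
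20. Wang, C., Ma, C., Zhou, J.: A new class of exact penalty functions and penalty algorithms. J. Glob. Optim. **58**, 51–73 (2014)
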